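# Optimal Structured Monte Carlo in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Monte Carlo (OMC) and its near-orthogonal extension reduce variance by coupling the directions of the samples. How much the best coupling can gain, once the number of samples $s$ exceeds the dimension $d$, has remained unknown. We determine the optimal variance, with its leading constant, for $d^t\ll s\ll d^{t+1}$.

We construct one unbiased rule that uses $O(d^t)$ directions, is exact on polynomials of degree $2t+1$, and has total absolute weight at most $1+\varepsilon$. On **every** even square-integrable function on the sphere, it matches independent sampling with the best control variate of that degree, up to a factor $1+\varepsilon$. Fitting that control variate would take order $d^{2t}$ samples. We prove matching lower bounds, including bounds for arbitrary real weights.

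For equal weights and integrands without symmetry, we show that the optimum is the value of a dimension-free variational problem. As corollaries we obtain the optimal variance of random features for Gaussian and exponential kernels, and the optimality of block-orthogonal sampling for even integrands when $s=o(d^2)$.

## 1 Introduction & Related Work

Random feature maps and sliced Wasserstein distances are averages over an isotropic distribution. OMC [2] improves their Monte Carlo (MC) estimates by making the samples orthogonal. For $s>d$ one uses independent orthogonal blocks (B-OMC).

Lin, Chen, Zhang, Laroche and Choromanski [1] proved concentration bounds for OMC and proposed *Near-Orthogonal Monte Carlo* (NOMC), which couples all $s$ samples. One variant minimizes a repulsive energy, and the other uses Weil's character sums. They reported empirical gains over B-OMC, but gave no variance bound for NOMC. The question behind their work is which ensemble is best, and how small its error is.

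Optimal couplings have been studied for particular integrands and blocks of about $d$ samples [3, 4]. Randomized cubature rules of low degree give unbiased estimators [5, 6]. Harmonic control variates [7] and least-squares cubature [8] remove a whole space of polynomials, but need at least as many samples as that space has dimensions. For degree $2t$ this is order $d^{2t}$.

Exactness in degree $2t$ requires order $d^t$ nodes [9]. The signed rules of Novak and Ritter [10] and Dillon [11] reach that order, but come with no dimension-free bound on the weights and no variance guarantee. Victoir [12] and Kuperberg [13] thinned product rules with BCH codes. Kuperberg's positive rules have $O(d^t)$ nodes on the cube and $O(d^{2t-1})$ on the sphere for general $t$. None of these results determines the optimal variance.

Our contributions are as follows.

- We give a stable, exact and fast rule with $O(d^t)$ directions and a multiplicative variance guarantee for **general nonlinear integrands** [Sec. 3: Theorem 1; Sec. 4].
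- We prove lower bounds showing that it is optimal integrand by integrand [Sec. 3: Theorem 2, Corollary 1].
- We reduce the equal-weight problem, for integrands with odd components as well, to a variational problem that involves neither $d$ nor $s$ [Sec. 3: Theorem 3].
- We deduce sharp results for B-OMC, kernel approximation and the NOMC energy [Sec. 3.1].

Several tools are borrowed. BCH thinning of sums of signs comes from [12, 13], and variance reduction by randomized orthogonal arrays from [14]. Extrapolation of weak errors is classical [15], and our choice of nodes follows the idea of [16]. The bound for real weights uses the rank–trace inequality behind the Welch bound, as Vybíral did for integration [17].

## 2 Structured Monte Carlo on the Sphere

Let $d\ge3$. We estimate $I(f)=\mathbb E f(\theta)$, where $\theta$ is uniform on $S^{d-1}$ and $f\in L^2(S^{d-1})$. Two examples guide us.

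**Sliced Wasserstein Distances:** Here $f(\theta)=\mathrm{WD}_p^p(\eta_\theta,\mu_\theta)$ compares the projections of two distributions on $\theta$. This function is even.

**Kernel Functions & Random Features:** Here the target is $\mathbb E\,g(W^\top\omega)$, where $\omega\sim\mathcal N(0,I_d)$ and $W$ has a fixed number of orthonormal columns. This covers the Gaussian kernel and all pointwise nonlinear Gaussian kernels. As in OMC, the lengths of the samples are drawn independently and their directions are coupled.

One inner product serves both $\theta$ and $-\theta$. So when cost is counted in directions, one may replace $f$ by its even part. Theorem 3 instead counts every evaluation.

### 2.1 Rules and their errors

A *rule of size $s$* is $Qf=\sum_{i=1}^s a_if(\theta_i)$ with $\sum_i a_i=1$. The nodes and the real weights may have any joint law, and this law may be tailored to $f$ up to rotation. The orientation of the integrand is unknown, so we set

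$$\mathrm{MSE}(Q,f)=\mathbb E\big(Q(f\circ U)-I(f)\big)^2,$$

where $U$ is an independent Haar orthogonal matrix. For randomly rotated rules, including OMC and NOMC, this is the usual mean squared error.

Let $f_k$ be the spherical harmonic component of $f$ of degree $k$, and let $D_k$ be the dimension of the harmonics of that degree. Let $P_k$ be the Gegenbauer polynomial of $S^{d-1}$, normalized by $P_k(1)=1$. The following identity is standard; see for example [18].

**Lemma 1 (error formula).** *We have*

$$\mathrm{MSE}(Q,f)=\sum_{k\ge1}e_k\|f_k\|^2,\qquad e_k=\mathbb E\sum_{i,j}a_ia_jP_k(\theta_i\cdot\theta_j)\ge0 .$$

Independent samples have $e_k=1/s$. We write

$$\sigma_t^2(f)=\sum_{k\ge2t+2}\|f_k\|^2$$

for the squared distance from $f$ to the polynomials of degree at most $2t+1$. Throughout, $t\ge1$ is an integer.

## 3 The Optimal Variance of Structured Ensembles

**Theorem 1 (an exact rule with the optimal variance).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $A=(2t/\varepsilon)^{Ct}$, $d\ge A$ and $s\ge Ad^t$. Then Algorithm 1 gives an unbiased, randomly rotated rule $Q^\star$ of size at most $s$ with $\sum_i|a_i|\le1+\varepsilon$. For every even $f\in L^2(S^{d-1})$,*

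$$\mathrm{MSE}(Q^\star,f)\le\frac{1+\varepsilon}{s}\,\sigma_t^2(f).$$

*If $f$ is also bounded, then for $u>0$,*

$$\mathbb P\big[|Q^\star f-I(f)|\ge u\big]\le2\exp\Big(-\frac{su^2}{2(1+\varepsilon)\sigma_t^2(f)+Ad^t\|f\|_\infty u}\Big).$$

*For $t\ge2$, all inner products of the nodes with a given vector can be computed in $O(s\log s)$ operations after preprocessing.*

The variance bound has no additive term. It therefore remains sharp when almost all the variance of $f$ lies in low degrees.

**Theorem 2 (limits of all rules).** *Let $Q$ be a rule of size $s$.*

*(a) If its weights are nonnegative, then for every even $f$,*

$$\mathrm{MSE}(Q,f)\ge\Big(\frac1s-\Big(\frac{32(t+1)}d\Big)^{t+1}\Big)\sigma_t^2(f).$$

*(b) For arbitrary real weights and every even $k\ge4$,*

$$e_k\ge\frac1s-\frac1{D_{k/2}}-\frac{k^2}{d}\max\{e_2,e_4,\dots,e_{k-2}\}.$$

So when $s\ll D_{k/2}$, negative weights can gain a constant factor over MC in degree $k$ only by losing a factor of order $d/k^2$ in a lower degree.

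For asymptotic statements we need two definitions.

**Definition 1 (profiles).** A sequence $f^{(d)}\in L^2(S^{d-1})$ has *profile* $\alpha\in\ell^1$ if

$$\sum_{k\ge1}\big|\,\|f^{(d)}_k\|^2-\alpha_k\big|\to0 .$$

The profile is *regular* if, for all $k\ge3$, $\alpha_k>0$ implies $\alpha_{k-2}>0$.

We write $d^t\ll s\ll d^{t+1}$ when $t$ is fixed, $s/d^t\to\infty$ and $s/d^{t+1}\to0$.

**Corollary 1 (optimality for each integrand).**

*(a) For a suitable $C$, if $Ad^t\le s\le d^{t+1}/A$, then every even $f$ and every rule $Q$ of size $s$ with nonnegative weights satisfy*

$$(1-\varepsilon)\,\mathrm{MSE}(Q^\star,f)\le(1+\varepsilon)\,\mathrm{MSE}(Q,f).$$

*(b) Let $f^{(d)}$ be even with a regular profile, and let $d^t\ll s\ll d^{t+1}$. With the infimum over all rules of size $s$ with real weights,*

$$s\cdot\inf_Q\mathrm{MSE}(Q,f^{(d)})\to\sum_{k\ge2t+2}\alpha_k .$$

For fixed $\varepsilon$, part (a) allows $t$ to grow up to order $\log d/\log\log d$.

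Now we drop evenness and require equal weights, as in [1]. There is then a trade-off: for instance, antithetic pairs remove the odd degrees but double the variance in the even ones. The next theorem resolves it. For a power series $h$ with nonnegative summable coefficients, define

$$V(h)=\inf\ \frac1r\sum_{i,j=1}^r h(u_i\cdot u_j).$$

The infimum is over all finite lists $u_1,\dots,u_r$ of unit vectors in Euclidean spaces of any dimension.

**Theorem 3 (dimension-free law for equal weights).** *Let $f^{(d)}$ have profile $\alpha$, and suppose that $\alpha$ is regular or that each $f^{(d)}$ is even. Put $h(c)=\sum_{k\ge2t+2}\alpha_kc^k$. If $d^t\ll s\ll d^{t+1}$, then*

$$s\cdot\inf_Q\mathrm{MSE}(Q,f^{(d)})\to V(h),$$

*where the infimum is over equal-weight rules of size $s$. Moreover $V(h)\le h(1)$, with equality if and only if $h\ge0$ on $[-1,1]$.*

All proofs are in the Appendix.

### 3.1 Applications

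**Block-Orthogonal Sampling:** Let $d$ divide $s$. B-OMC has $se_k=1+(d-1)P_k(0)$. Hence $e_2=0$, and $se_k\le1+3/(d+1)$ for even $k\ge4$ by (H2) in the Appendix. Theorem 2(a) with $t=1$ shows that no rule with nonnegative weights improves on B-OMC by more than a fraction $O(s/d^2)$, on any even integrand. Thus **B-OMC is asymptotically optimal for $s=o(d^2)$**. This is consistent with the kernel experiments of [1], where the data are low-dimensional and $s$ is comparable with $d^2$.

**Random Features:** Let $\gamma_p$ be the standard Gaussian measure on $\mathbb R^p$, and fix $g\in L^2(\gamma_p)$. Let $\alpha_k$ be the squared norm of its Hermite component of degree $k$. Consider the estimators $\sum_i a_i\,g(\rho_iW^\top\theta_i)$, where the $\rho_i\sim\chi_d$ are independent of each other and of the rule. As before, errors are averaged over the orientation of $W$.

**Corollary 2 (optimal random features).** *Let $d^t\ll s\ll d^{t+1}$, and define $h$ as in Theorem 3. If $g$ is even or $\alpha$ is regular, the least mean squared error with equal weights is $(V(h)+o(1))/s$. If both conditions hold, the same is true with arbitrary real weights.*

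| Kernel | $g(x)$ | Limit of $s\cdot\mathrm{MSE}$ for the best ensemble |
|---|---|---|
| Gaussian, at distance $z$ | $\cos(zx)$ | $e^{-z^2}\sum_{j>t}z^{4j}/(2j)!$ |
| Exponential | $e^{zx}$ | $e^{z^2}\sum_{k\ge2t+2}z^{2k}/k!$ |

Table 1: Two cases of Corollary 2. In the second, $h\ge0$ by Taylor's theorem.

For the Gaussian kernel at $z=1$, independent sampling has constant $0.200$. The optimal constants for $t=1,2,3$ are $1.6\cdot10^{-2}$, $5.2\cdot10^{-4}$ and $9.2\cdot10^{-6}$.

**The NOMC Energy:** Let $H(c)=\sum_{k\ge0}\alpha_kc^k$ have positive summable coefficients. Let $I_d(H)$ be the mean of $H(\theta\cdot\theta')$ for independent uniform points. Lower bounds for the associated energy are classically obtained by linear programming [19, 20]. Theorem 3 gives its minimum to second order.

**Corollary 3 (minimal energy).** *If $d^t\ll s\ll d^{t+1}$, then with $h$ as in Theorem 3,*

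$$\min_{\theta_1,\dots,\theta_s}\sum_{i\ne j}H(\theta_i\cdot\theta_j)=s^2I_d(H)-s\big(H(1)-V(h)\big)+o(s).$$

*For the potential $\delta/(\delta+\|\theta-\theta'\|^2)$ of [1], $H(1)=1$ and $V(h)=(2/(2+\delta))^{2t+2}$.*

## 4 Extrapolated Near-Orthogonal Monte Carlo

Small inner products alone do not guarantee small variance. In the algebraic ensemble of [1], the first two coordinates before rotation are always $\sqrt{2/d}$ and $0$. Its second-moment matrix $M$ therefore gives

$$e_2=\tfrac d{d-1}\|M-I_d/d\|_F^2\ge2/d^2,$$

however large $s$ is. Our construction uses character sums to imitate independent signs, and then corrects the discrepancy between signs and Gaussians.

### 4.1 Randomized BCH arrays

Let $q>n$ be a power of two, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Draw distinct $\beta_1,\dots,\beta_n\in\mathbb F_q^*$ uniformly. Independently, draw a uniform $\xi\in\{\pm1\}^n$. The *array* consists of the $q^t$ sign vectors

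$$\xi^b_i=\xi_i\,(-1)^{\mathrm{Tr}(b_1\beta_i+b_2\beta_i^3+\dots+b_t\beta_i^{2t-1})},\qquad b\in\mathbb F_q^t.$$

Each $\xi^b$ is uniform on $\{\pm1\}^n$. The next lemma expresses two classical properties of BCH codes: their minimum distance and their nearly binomial weight distribution [21].

**Lemma 2 (variance on an array).** *Let $F$ map $\{\pm1\}^n$ to a Euclidean space, and put $\bar F=q^{-t}\sum_bF(\xi^b)$. For every polynomial map $\pi$ of degree at most $2t$,*

$$\mathbb E\|\bar F-\mathbb EF\|^2\le\kappa\,q^{-t}\,\mathbb E\|F(\xi)-\pi(\xi)\|^2,\qquad\kappa=\frac{1+(2t)^{2t+1}q^{-1/2}}{(1-n/q)^{2t+1}}.$$

*In particular, $\bar F=\mathbb EF$ when $F$ has degree at most $2t$.*

### 4.2 Extrapolation to the Gaussian

For $\xi\in\{\pm1\}^{d\times m}$, define $x_m(\xi)\in\mathbb R^d$ by

$$x_m(\xi)_i=m^{-1/2}\sum_{l=1}^m\xi_{il}.$$

The moments of $x_m$ are polynomials in $1/m$. We extrapolate them to $1/m=0$, keeping almost all the weight on one value of $m$. Let $G\sim\mathcal N(0,I_d)$.

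**Lemma 3 (stable extrapolation).** *Let $0<\delta\le1$ and $T=4t^4$. Put $m_0=T+\lceil8tT/\delta\rceil$ and $m_j=\lceil T/j^2\rceil$ for $1\le j<t$. For $0\le j<t$ let*

$$\lambda_j=\prod_{i\ne j}\frac{m_j}{m_j-m_i}.$$

*Then $\sum_j|\lambda_j|\le1+\delta$. For every polynomial $\pi$ of degree at most $2t$,*

$$\sum_j\lambda_j\,\mathbb E\,\pi(x_{m_j})=\mathbb E\,\pi(G).$$

> **Algorithm 1: Extrapolated NOMC**
>
> **Input:** $d,s,t,\varepsilon$.
>
> 1. Set $\delta=\varepsilon/20$ and take $m_j,\lambda_j$ from Lemma 3. Let $q$ be the least power of two with $q\ge2(2t+1)m_0d/\delta$.
> 2. Set $K=\lceil t/\delta\rceil$, $K_j=\lceil K|\lambda_j|\rceil$, $N=q^t\sum_jK_j$ and $Z=\mathbb E\|G\|^{2t}=\prod_{i=0}^{t-1}(d+2i)$.
> 3. To form a block, draw a Haar matrix $U$ and, for each $j$, draw $K_j$ independent arrays of length $m_jd$.
> 4. For each vector $\xi^b$ of each such array, put $x=x_{m_j}(\xi^b)$. If $x\ne0$, include the node $Ux/\|x\|$ with weight $\lambda_j\|x\|^{2t}/(K_jq^tZ)$.
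>
> **Output:** the average $Q^\star$ of $L=\lfloor s/N\rfloor$ independent blocks.

## 5 Broader Impact

**Integration and Learning:** A generic control-variate method has to learn the polynomial it removes. A coupled ensemble removes the same polynomial with roughly the square root of the number of samples. Theorem 2 shows that this is the full extent of the gain.

**Choosing an Ensemble:** For even integrands in high dimension, coupling across orthogonal blocks gives no leading-order benefit until $s$ is of order $d^2$. Each further power of $d$ removes one more even degree.

**Limitations:** We do not determine the optimal constant in the transition windows $s\asymp d^t$. The exact rule has a small amount of negative weight, so its kernel estimates need not be positive semidefinite. The equal-weight ensembles of Theorem 3 avoid this but are not exact. The constant $A$ is large, and we report no experiments.

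## APPENDIX A: Proofs of Theoretical Results

We use the following standard facts about spherical harmonics [22].

**(H1)** There is a map $Y_k:\mathbb R^d\to\mathbb R^{D_k}$, whose coordinates are homogeneous harmonic polynomials of degree $k$, such that $\langle Y_k(\theta),Y_k(\theta')\rangle=P_k(\theta\cdot\theta')$ on the sphere. It has mean zero for $k\ge1$. Also $\mathbb E P_k(\theta\cdot\theta')^2=1/D_k$, and $D_k\sim d^k/k!$ for fixed $k$.

**(H2)** $P_k(c)=\mathbb E(c+i\sqrt{1-c^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. In particular, for fixed $k$, $P_k(c)\to c^k$ uniformly as $d\to\infty$.

**(H3)** $P_k$ has the parity of $k$ and has $k$ simple zeros in $(-1,1)$. With $\Lambda=k(k+d-2)$, we have $P_k'(1)=\Lambda/(d-1)$, and $y(\phi)=P_k(\cos\phi)$ solves

$$y''+(d-2)\cot\phi\;y'+\Lambda y=0.$$

**(H4)** A product of Gegenbauer polynomials of total degree $k$ is a convex combination of $P_k,P_{k-2},\dots$. The leading coefficient of $P_k$ is $\ell_k=\prod_{i=1}^{k-1}(1+\frac i{d-2+i})\ge1$. Hence the weight of $P_k$ in such a combination is at least $1/\ell_k\ge1-k^2/d$.

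### A.1 Proof of Lemma 1

Schur orthogonality and (H1) give

$$\mathbb E\,f(U\theta)f(U\theta')=\sum_{k\ge0}\|f_k\|^2P_k(\theta\cdot\theta').$$

Apply this to $f-I(f)$, conditionally on the rule, and use $\sum_ia_i=1$. Nonnegativity follows from

$$e_k=\mathbb E\Big\|\sum_ia_iY_k(\theta_i)\Big\|^2.\tag{1}$$

∎

### A.2 Proof of Lemma 2

For $S\subseteq[n]$, let $E_S$ be the event that $\sum_{i\in S}\beta_i^{\,j}=0$ for all odd $j<2t$. The array average of $\prod_{i\in S}\xi_i^b$ equals $\mathbf 1_{E_S}\prod_{i\in S}\xi_i$. Since $\xi$ is independent of $\beta$, the Walsh expansion of $F$ gives

$$\mathbb E\|\bar F-\mathbb EF\|^2=\sum_{S\ne\emptyset}\|\hat F(S)\|^2\,\mathbb P[E_S].$$

Suppose $1\le|S|\le2t$. On $E_S$, squaring shows that the power sums vanish for all $1\le j\le2t$. The $\beta_i$ are distinct and nonzero, so this contradicts the invertibility of a Vandermonde matrix. Thus $\mathbb P[E_S]=0$.

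Now suppose $|S|\ge w:=2t+1$. Condition on all but $w$ of the elements $\beta_i$, $i\in S$. The remaining tuple is uniform on a set of at least $(q-n)^w$ tuples, and $E_S$ prescribes its $t$ odd power sums.

Weil's bound [23, Thm. 5.38] states that $|\sum_{x\in\mathbb F_q}(-1)^{\mathrm{Tr}\,p(x)}|\le(\deg p-1)\sqrt q$ for every polynomial $p$ of odd degree. By Fourier inversion on $\mathbb F_q^t$, the number of $w$-tuples with the prescribed power sums is therefore at most

$$q^{-t}\sum_{b}\Big|\sum_x(-1)^{\mathrm{Tr}(b_1x+\dots+b_tx^{2t-1})}\Big|^w\le q^{w-t}+(2t\sqrt q)^w.$$

Hence $\mathbb P[E_S]\le\kappa q^{-t}$. Finally, $\sum_{|S|>2t}\|\hat F(S)\|^2\le\mathbb E\|F-\pi\|^2$. ∎

### A.3 Proof of Lemma 3

For distinct $i,j\in[1,t-1]$ we have $T|j^{-2}-i^{-2}|\ge2T/t^3=8t$. So the $m_j$ are distinct, and

$$\frac{m_j}{|m_j-m_i|}\le\frac{1+1/(4t^2)}{1-1/(8t)}\cdot\frac{i^2}{|i^2-j^2|}\le e^{1/(2t)}\frac{i^2}{|i^2-j^2|}.$$

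Moreover,

$$\prod_{1\le i<t,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,((t-1)!)^2}{(t-1-j)!\,(t-1+j)!}\le2.$$

Including the factor with $i=0$ gives $|\lambda_j|\le4T/(m_0-T)\le\delta/(2t)$ for $j\ge1$.

The $\lambda_j$ are the Lagrange weights for evaluating at $0$ a polynomial of degree less than $t$ from its values at the points $1/m_j$. In particular they sum to $1$, so $\sum_j|\lambda_j|\le1+\delta$.

Write $\log\cosh u=\sum_{k\ge1}c_ku^{2k}$, where $c_1=1/2$. Near $u=0$,

$$\mathbb E\,e^{u\cdot x_m}=\exp\Big(\sum_{k\ge1}c_k\,m^{1-k}\sum_iu_i^{2k}\Big).$$

So each moment of order at most $2t$ is a polynomial in $1/m$ of degree less than $t$. Its constant term is the corresponding Gaussian moment. ∎

### A.4 Proof of Theorem 1

Below, $C_1,C_2,C_3$ are absolute constants. The even moments of a normalized sum of signs are at most the Gaussian ones. So for $x=x_m$, every unit vector $v$ and every integer $j\ge1$,

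$$\mathbb E(v\cdot x)^{2j}\le(2j-1)!!,\qquad\mathbb E\|x\|^{2j}\le\mathbb E\|G\|^{2j}.\tag{2}$$

**Step 1: exactness and stability.** On the sphere, an even polynomial of degree at most $2t$ agrees with a homogeneous polynomial $\pi$ of degree $2t$. By Lemmas 2 and 3, each block returns

$$Z^{-1}\sum_j\lambda_j\,\mathbb E_\xi\,\pi(Ux_{m_j})=Z^{-1}\mathbb E\,\pi(G)=I(\pi).$$

Thus its weights sum to $1$, and $e_2=\dots=e_{2t}=0$. The independent Haar rotation makes the block unbiased. By Lemma 2 and (2), its total absolute weight is

$$Z^{-1}\sum_j|\lambda_j|\,\mathbb E\|x_{m_j}\|^{2t}\le1+\delta.$$

**Step 2: the mean in high degrees.** Fix $k\ge2t+2$ and $m\ge1$. With $x=x_m(\xi)$, define

$$F_m(\xi)=Z^{-1}\|x\|^{2t}\,Y_k(x/\|x\|),$$

and set $F_m=0$ when $x=0$. We claim that, uniformly in $k$ and $m$,

$$\|\mathbb EF_m\|^2\le(C_1t/d)^{t+1}.\tag{3}$$

Let $x'$ be an independent copy of $x$, and let $c$ be the cosine of the angle between them. Then

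$$\|\mathbb EF_m\|^2=Z^{-2}\,\mathbb E\,\|x\|^{2t}\|x'\|^{2t}P_k(c).$$

The complex number in (H2) has modulus at most $1$, so

$$|P_k(c)|\le\mathbb E(c^2+\zeta^2)^{t+1}\le2^t\Big(c^{2t+2}+\frac{(2t+1)!!}{(d-1)^{t+1}}\Big).\tag{4}$$

The variables $x_i^2$ are independent and nonnegative, with mean $1$ and second moment at most $3$. Hence $\mathbb Ee^{-ux_i^2}\le e^{-u+3u^2/2}$ for $u\ge0$. Taking $u=1/6$ gives $\mathbb P[\|x\|^2<d/2]\le e^{-d/24}$.

Condition on $x'\ne0$ and put $v=x'/\|x'\|$. By (2) and Cauchy–Schwarz,

$$\mathbb E\,\|x\|^{2t}c^{2t+2}\le\frac2d\,\mathbb E(v\cdot x)^{2t+2}+\mathbb E\,(v\cdot x)^{2t}\mathbf 1_{\|x\|^2<d/2}\le\frac{(C_2t)^{t+1}}d .$$

Together with (4), $\mathbb E\|x\|^{2t}\le Z$ and $Z\ge d^t$, this proves (3).

**Step 3: one block.** By (2),

$$\mathbb E\|F_m\|^2\le\mathbb E\|G\|^{4t}/Z^2\le(1+2t/d)^t.$$

The parameters satisfy $q=O(t^6d/\varepsilon^2)$, and so $N\le(2t/\varepsilon)^{C_3t}d^t$. The choice of $q$ also gives $(1-m_0d/q)^{-(2t+1)}\le1+\delta$. Hence, for a large enough absolute $C$, the condition $d\ge A$ implies

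$$\kappa\le(1+\delta)^2,\qquad(1+2t/d)^t\le1+\delta,\qquad4N(C_1t/d)^{t+1}\le\delta,\qquad N\le\delta Ad^t.$$

The coefficients $e_k$ do not depend on the rotation, and the arrays are independent. So (1) and Lemma 2 give

$$e_k^{\rm block}\le\Big\|\sum_j\lambda_j\mathbb EF_{m_j}\Big\|^2+\frac{(1+\delta)^3}{q^t}\sum_j\frac{\lambda_j^2}{K_j}.$$

The first term is at most $\delta/N$ by (3). For the second, $\sum_j\lambda_j^2/K_j\le(1+\delta)/K$ and $N\le q^t((1+\delta)K+t)\le(1+\delta)^2Kq^t$. Therefore

$$e_k^{\rm block}\le\frac{\delta+(1+\delta)^6}{N}\qquad(k\ge2t+2).$$

**Step 4: averaging blocks.** The blocks are independent and unbiased, and $LN\ge s-N\ge(1-\delta)s$. For $k\ge2t+2$ this gives

$$se_k\le\frac{\delta+(1+\delta)^6}{1-\delta}\le1+\varepsilon.$$

The variance bound now follows from Lemma 1 and Step 1.

Each block has error at most $3\|f\|_\infty$. Bernstein's inequality therefore bounds the tail by

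$$2\exp\Big(-\frac{u^2}{2\,\mathrm{MSE}+2\|f\|_\infty u/L}\Big).$$

The stated tail bound follows from $2/L\le Ad^t/s$.

**Step 5: running time.** The exponent in the definition of $\xi_i^b$ is $\mathbb F_2$-linear in $b$. So the $q^t$ numbers $x_m(\xi^b)\cdot U^\top z$ are obtained from one Walsh–Hadamard transform of length $q^t$. The norms $\|x\|$ are precomputed. Computing $U^\top z$ costs $O(d^2)$ per block, which is $O(N)$ for $t\ge2$. The total is $O(s\log s)$. ∎

### A.5 Proof of Theorem 2

**Part (a).** Put $\mu_k=-\min_{[-1,1]}P_k$. For nonnegative weights,

$$e_k\ge\mathbb E\sum_ia_i^2-\mu_k\ge1/s-\mu_k.$$

It remains to bound $\mu_k$ uniformly over even $k\ge2t+2$. We use Sonin's monotonicity argument.

Take $y$ and $\Lambda$ from (H3). By symmetry it suffices to consider $\phi\in[0,\pi/2]$. If $c_j$ are the positive zeros of $P_k$, then

$$y(\phi)=\prod_{j=1}^{k/2}\Big(1-\frac{\sin^2\phi}{1-c_j^2}\Big),\qquad\sum_j\frac1{1-c_j^2}=\frac{\Lambda}{2(d-1)}.$$

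So before its first zero, $y$ is decreasing and satisfies

$$y(\phi)\le\min\Big\{\cos^k\phi,\ \exp\Big(-\frac{\Lambda\sin^2\phi}{2(d-1)}\Big)\Big\}.\tag{5}$$

The function $R=-y'/y$ starts at $0$ and tends to $+\infty$ at that zero. Let $\phi_1$ be the first point where $R=\sqrt\Lambda$. By the differential equation, $y^2+y'^2/\Lambda$ is nonincreasing on $[0,\pi/2]$. Therefore

$$\mu_k\le\sqrt2\,y(\phi_1).$$

On $(0,\phi_1]$ the same equation gives

$$(R\sin^{d-2}\phi)'=(\Lambda+R^2)\sin^{d-2}\phi\le2\Lambda\sin^{d-2}\phi.$$

Integrate, using $\int_0^\phi\sin^{d-2}\le\sin^{d-1}\phi/((d-1)\cos\phi)$. This gives $R\le2\Lambda\tan\phi/(d-1)$, and hence

$$\tan^2\phi_1\ge\frac{(d-1)^2}{4\Lambda}.$$

*Case $\Lambda\ge(d-1)^2/16$.* Here $\Lambda\sin^2\phi_1\ge(d-1)^2/20$. By (5) and the inequality $e^{-x}\le(n/(ex))^n$,

$$y(\phi_1)\le e^{-(d-1)/40}\le\Big(\frac{15(t+1)}{d-1}\Big)^{t+1}.$$

*Case $\Lambda<(d-1)^2/16$.* Here $k<(d-1)/16$ and $\cos^2\phi_1\le5k/(d-1)$. The function $(5k/(d-1))^{k/2}$ decreases in $k$ on this range, because $5/16<1/e$. So (5) gives

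$$y(\phi_1)\le\Big(\frac{10(t+1)}{d-1}\Big)^{t+1}.$$

Since $d\ge3$, both cases give $\mu_k\le(32(t+1)/d)^{t+1}$. Lemma 1 finishes the proof.

**Part (b).** The symmetric matrix $M=\sum_ia_iY_{k/2}(\theta_i)Y_{k/2}(\theta_i)^\top$ has trace $1$ and rank at most $s$. Hence

$$\frac1s\le\|M\|_F^2=\sum_{i,j}a_ia_jP_{k/2}(\theta_i\cdot\theta_j)^2.$$

Expand $P_{k/2}^2$ by (H4). The weight of $P_0$ is $1/D_{k/2}$ by (H1). The weight of $P_k$ is at most $1$, and the remaining weights sum to at most $k^2/d$. Taking expectations gives the claim. ∎

### A.6 Proof of Corollary 1

For (a), the assumed range of $s$ forces $d\ge A^2$. Choose $C$ large enough that $(32(t+1))^{t+1}\le\varepsilon A$, and combine Theorems 1 and 2(a).

For (b), Theorem 1 gives the upper bound. For the lower bound, take rules with $s\cdot\mathrm{MSE}$ bounded. Fix an even $k\ge2t+2$ with $\alpha_k>0$. Regularity and Lemma 1 show that $se_2,\dots,se_{k-2}$ are bounded. Also $s/D_{k/2}\to0$. Theorem 2(b) then gives $\liminf se_k\ge1$. Sum over $k$ using Fatou's lemma. ∎

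### A.7 Proof of Theorem 3

For a list $X=(u_1,\dots,u_r)$ of unit vectors, put

$$w_k(X)=\frac1r\sum_{i,j}(u_i\cdot u_j)^k=\frac1r\Big\|\sum_iu_i^{\otimes k}\Big\|^2\in[0,r].$$

Then $V(h)=\inf_X\sum_{k\ge2t+2}\alpha_kw_k(X)$.

A single vector gives $V(h)\le h(1)$. If $h\ge0$, the diagonal terms alone give equality. If $h(c)<0$, two vectors with inner product $c$ give $V(h)\le h(1)+h(c)$. This proves the last assertion of the theorem.

**Upper bound, Step 1: an ensemble of copies of $X$.** Fix $X\subset\mathbb R^p$, an integer $m$ and $\delta\in(0,1)$. Couple a normalized sum of $m$ signs with a standard Gaussian through their quantiles, and call their correlation $\eta_m$. The central limit theorem and equality of second moments give $\eta_m\to1$.

Take an array of length $n=mpd$, with $n/\delta\le q<2n/\delta$. Each $\xi^b$ defines a $d\times p$ matrix $x^b$ of normalized sums of $m$ signs. Given the array, draw each entry of a matrix $G^b$ from its conditional law under the coupling, given the corresponding entry of $x^b$. Do this independently over entries and over $b$. Each $G^b$ is then a standard Gaussian matrix.

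A block consists of the $N=rq^t$ points $G^bu_l/\|G^bu_l\|$, with equal weights. Write $(\xi,x,G)$ for one of the triples $(\xi^b,x^b,G^b)$, and define

$$\Phi_k(G)=\frac1r\sum_lY_k\Big(\frac{Gu_l}{\|Gu_l\|}\Big),\qquad F(\xi)=\mathbb E[\Phi_k(G)\mid\xi].$$

For $k\ge1$ both have mean zero. Let $\pi$ be a polynomial map of degree at most $2t$. Conditional independence, Lemma 2 and Pythagoras' theorem give

$$e_k^{\rm block}=\mathbb E\|\bar F\|^2+q^{-t}\,\mathbb E\|\Phi_k-F\|^2\le\kappa q^{-t}\,\mathbb E\|\Phi_k(G)-\pi(\xi)\|^2.$$

Use $\lfloor s/N\rfloor$ independent blocks, and fill the remaining places with independent uniform points. Since $N=O(d^t)=o(s)$, the resulting equal-weight rule satisfies

$$se_k\le\kappa r\,\mathbb E\|\Phi_k(G)-\pi(\xi)\|^2+N/s.\tag{6}$$

Here $\limsup\kappa\le\kappa_\delta:=(1-\delta)^{-(2t+1)}$. Taking $\pi=0$ shows that $se_k$ is bounded uniformly in $k$ and $d$.

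**Step 2: the limit in each degree.** For $k>2t$, take $\pi=0$. The cosine between $Gu_i$ and $Gu_j$ tends to $u_i\cdot u_j$ in probability. By (H1) and (H2), $r\,\mathbb E\|\Phi_k\|^2\to w_k(X)$.

For $k\le2t$, take $\pi=r^{-1}\sum_lY_k(xu_l/\sqrt d)$, which has degree at most $k$ in $\xi$. Put $v=xu_l/\sqrt d$ and $\theta=Gu_l/\|Gu_l\|$. Then

$$\|Y_k(\theta)-Y_k(v)\|^2=1-2\|v\|^kP_k(\theta\cdot v/\|v\|)+\|v\|^{2k}.$$

By the law of large numbers, $\|v\|\to1$ and $\theta\cdot v\to\eta_m$ in probability. Every moment of $\|v\|$ is bounded in $d$. So the expectation of the right side tends to $2-2\eta_m^k$. By convexity, $\limsup\mathbb E\|\Phi_k-\pi\|^2\le2-2\eta_m^k$.

Insert these limits in (6) and use Lemma 1 with dominated convergence:

$$\limsup\ s\cdot\inf_Q\mathrm{MSE}\le\kappa_\delta\Big(2r\sum_{k\le2t}\alpha_k(1-\eta_m^k)+\sum_{k>2t}\alpha_kw_k(X)\Big).$$

Letting $m\to\infty$ and $\delta\to0$, we obtain for every $X$

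$$\limsup\ s\cdot\inf_Q\mathrm{MSE}\le\sum_{k\ge2t+1}\alpha_kw_k(X).\tag{7}$$

**Step 3: removing degree $2t+1$.** The list of all tensor products of two lists satisfies $w_k(X\otimes X')=w_k(X)w_k(X')$. Let $B$ be a pair of unit vectors with inner product $-\rho$, where $0<\rho<1$. Put $M=\lceil\rho^{-2t-3/2}\rceil$. Then

$$w_k(X\otimes B^{\otimes M})=w_k(X)\,(1+(-\rho)^k)^M.$$

Let $\rho\to0$. For $k=2t+1$ the last factor tends to $0$. For all $k\ge2t+2$ it is at most $\exp(M\rho^{2t+2})$, which tends to $1$. Apply (7) to these lists and then take the infimum over $X$. This gives the upper bound $V(h)$.

**Lower bound.** For even integrands, $V(h)=h(1)$ and Theorem 2(a) applies. So suppose that $\alpha$ is regular. If $\alpha_{2t+2}=0$, then $h$ is odd, an antipodal pair gives $V(h)=0$, and there is nothing to prove.

Otherwise, take equal-weight rules with $s\cdot\mathrm{MSE}$ bounded. Put $\bar w_k=\mathbb E\,w_k(\theta_1,\dots,\theta_s)$. Fix $k\ge2t+2$ with $\alpha_k>0$. By regularity, $se_j$ is bounded for all $1\le j\le k$ with the parity of $k$.

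Expand $c^k=P_1(c)^k$ by (H4). The weight of $P_0$ is zero for odd $k$. For even $k$ it is $\mathbb E(\theta\cdot\theta')^k=O(d^{-k/2})=o(1/s)$. The weights of the degrees below $k$ sum to at most $k^2/d$. Hence

$$\bar w_k\le se_k+o(1).$$

In particular, $\bar w_{2t+2}$ is bounded by some constant $B_0$. For all $k\ge2t+2$ we have $c^k\le c^{2t+2}$ on $[-1,1]$, and so $\bar w_k\le B_0$. For each fixed $J$ it follows that

$$V(h)\le\sum_{k\ge2t+2}\alpha_k\bar w_k\le s\cdot\mathrm{MSE}+B_0\sum_{k>J}\alpha_k+o(1).$$

Let $d\to\infty$ and then $J\to\infty$. ∎

### A.8 Proof of Corollary 2

Put

$$f^{(d)}(\theta)=\mathbb E_\rho\,g(\rho W^\top\theta),\qquad v_d=\mathbb E\big(g(\rho W^\top\theta)-f^{(d)}(\theta)\big)^2.$$

Since the lengths are independent, the mean squared error of the estimator is

$$\mathrm{MSE}(Q,f^{(d)})+v_d\,\mathbb E\sum_ia_i^2.\tag{8}$$

We claim that $v_d\to0$ and that $f^{(d)}$ has profile $\alpha$. Both $\sqrt{v_d}$ and the sequence $(\|f_k^{(d)}\|)_k\in\ell^2$ are $1$-Lipschitz functions of $g\in L^2(\gamma_p)$. So it suffices to treat a polynomial $g$.

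Put $y=\sqrt d\,W^\top\theta$. Its moments converge to those of $\gamma_p$, and $\rho/\sqrt d\to1$ in all moments. Thus $g(\rho W^\top\theta)-g(y)\to0$ in $L^2$. This gives $v_d\to0$ and $\|f^{(d)}-g(y)\|\to0$.

Let $g_k$ be the Hermite component of $g$ of degree $k$. The projection of $g_k(y)$ onto the harmonics of degree less than $k$ is invariant under the orthogonal maps fixing $W$. It is therefore a polynomial in $y$ of degree less than $k$. Its norm tends to zero, because the moments of $y$ converge and $g_k$ is orthogonal to such polynomials in $L^2(\gamma_p)$. So $g_k(y)$ is within $o(1)$ of a harmonic of degree $k$, whose squared norm tends to $\alpha_k$. This proves the claim.

For equal weights the last term of (8) is $o(1/s)$, and Theorem 3 applies. For real weights, drop that term and apply Corollary 1(b) to get the lower bound. The upper bound is already attained with equal weights. ∎

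### A.9 Proof of Corollary 3

By (H4), $H=\sum_k\alpha_k^{(d)}P_k$ with nonnegative coefficients satisfying

$$\alpha_k^{(d)}\ge(1-k^2/d)\alpha_k,\qquad\sum_k\alpha_k^{(d)}=H(1).$$

Hence $\alpha^{(d)}\to\alpha$ in $\ell^1$. Choose $f^{(d)}$ with $\|f_k^{(d)}\|^2=\alpha_k^{(d)}$. For the equal-weight rule $Q$ on any fixed nodes, Lemma 1 gives

$$\sum_{i\ne j}H(\theta_i\cdot\theta_j)=s^2I_d(H)+s^2\,\mathrm{MSE}(Q,f^{(d)})-sH(1).$$

Randomizing the nodes does not change the infimum of the right side, so Theorem 3 gives the expansion.

For the potential of [1], put $b=2/(2+\delta)$. Then $H(c)=(1-b)/(1-bc)$ and $h(c)=(bc)^{2t+2}H(c)\ge0$. Therefore $V(h)=h(1)=b^{2t+2}$. ∎
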